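# Sharp variance and cost exponents for spring-coupled multilevel Monte Carlo on nondegenerate chaotic SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the order 1.5 spring-coupled multilevel Monte Carlo (MLMC) method of Hoel and Ragunathan can be improved by redesigning its spring. A spring may be any adapted Girsanov shift of the noise that does not depend on the payoff. For every SDE satisfying their regularity and dissipativity assumptions, we construct a spring whose level variance is bounded by a positive power of the step size $h$, uniformly in the terminal time $T$. It reaches root-mean-square error $\epsilon$ at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^\gamma)$ with $\gamma<4/3$, for Lipschitz payoffs and for indicators of regular sets.

For nondegenerate chaotic SDE in $\mathbb R^d$ we prove a matching lower bound over all springs. When $T\ge|\log h|^2$, the least worst-case variance over Lipschitz payoffs is $\min(Th^3,h^{6/(2+q_*)})$ up to a factor $h^{o(1)}$. Here $q_*\in(0,d]$ is the critical order of the negative moments of the linearized flow. Under the usual requirements on $T$ and on the finest step, the optimal value of $\gamma$ is $\max\{1,\frac43(1-1/q_*)\}$. Explicit examples show that no exponent below $4/3$ holds for all SDE.

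## 1. Introduction

This paper concerns the approximation of $\pi(\Phi)=\int\Phi\,d\pi$, where $\pi$ is the invariant measure of

$$dX_t=a(X_t)\,dt+dW_t,\qquad X_0=x_0\in\mathbb R^d. \tag{1}$$

The drift is dissipative but need not be contractive. Fine and coarse numerical trajectories driven by the same noise may therefore separate. A spring pulls them together, and Radon–Nikodym weights remove the resulting bias.

Our main contribution is to identify the best variance and cost exponents attainable by any spring when (1) is nondegenerate and chaotic. The answer comes from a balance of three quantities:

- Holding the trajectories together for a time $\tau$ contributes variance $\tau h^3$.
- Capturing them from distance $r$ contributes $r^2$.
- Separated trajectories come within distance $r$ by themselves about once per time $r^{-q_*}$.

One should therefore leave the spring off until time $T-\tau$ and then wait for a close encounter. Equating $\tau=r^{-q_*}$ and $r^2=\tau h^3$ gives the variance $h^{6/(2+q_*)}$. We prove that this strategy attains that exponent and that no other spring improves it.

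For contractive drifts, MLMC [10] can reach cost $\mathcal O(\epsilon^{-2})$ [11]. Without contractivity, Majka, Mijatović and Szpruch [16] obtained $\mathcal O(\epsilon^{-5/2}|\log\epsilon|)$ for drifts that contract at large distances. Fang and Giles [7] introduced the linear spring, obtained $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$, and left open whether its form is optimal.

Hoel and Ragunathan [12] combined the linear spring with the order 1.5 Itô–Taylor scheme. For Lipschitz payoffs they proved the variance bound $\mathcal O(Th^3)$ when $h\lesssim(T\log T)^{-1/2}$, and the cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2})$. For indicators their cost is $\mathcal O(\epsilon^{-2}|\log\epsilon|^{5/3+\xi})$, $\xi>0$, under an assumption on the density of the numerical solution. Linear springs are also used for sensitivities [8] and in quantum algorithms [15]. We improve both cost bounds of [12] and remove the density assumption. We know of no published lower bound for springs.

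Several ideas are borrowed. Waiting for a close encounter before applying a small control is due to Ott, Grebogi and Yorke [19], and was used for synchronization in [14]. Baxendale and Stroock [2] related negative moments of the linearized flow to the two-point motion near the diagonal; see [3] for the associated Lyapunov functions. Stopping a Girsanov shift at a fixed energy is a device from generalized couplings [4], and our steering argument is close to [9]. Chaos under additive noise was proved, for example, in [5]. Our examples instead imitate isotropic flows [1], using perturbed test functions [20].

Section 2 defines the springs, Section 3 states the results, and Section 4 gives the examples. Section 5 discusses what remains open. All proofs are in Section 6.

## 2. Notation and general change-of-measure couplings

### 2.1. Notation and assumptions

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. Positive constants $c,C$, and the meaning of "small $h$", may depend on $a$, $x_0$ and fixed exponents. They never depend on $T$, $\epsilon$ or the spring. Let $\mathcal P$ be the set of 1-Lipschitz payoffs with $|\Phi(0)|\le1$.

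The following assumption is implied by those of [12] and is in force throughout.

**Assumption 1 (Regularity and dissipativity).** The drift is $C^3$, its derivatives of orders one to three are bounded, and $Da\,a$ is Lipschitz. For some $\alpha,\beta>0$,
$$\langle x,a(x)\rangle\le-\alpha|x|^2+\beta .$$

Put $\Lambda=\sup|Da|$ and $\mathcal Aa=Da\,a+\frac12\Delta a$. The function $\mathcal Aa$ is Lipschitz and $C^1$. Let $X^x_t$ solve (1) from $x$. We use three standard facts.

- **(F1)** If $|\Phi(y)|\le1+|y|$, then $|\mathbb E\Phi(X_t^x)-\pi(\Phi)|\le C(1+|x|^2)e^{-ct}$ [17].
- **(F2)** The density of $X_t^x$ is bounded uniformly in $x$ and $t\in[1,2]$ [18].
- **(F3)** By Girsanov's theorem, $X^x$ stays in a given tube around a continuous path starting at $x$, on a bounded interval, with positive probability. The bound is uniform when $x$ and the Lipschitz constant of the path are bounded.

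The Jacobian $J_t^x=D_xX_t^x$ satisfies $e^{-\Lambda t}|v|\le|J_t^xv|\le e^{\Lambda t}|v|$. For $q>0$ consider an encounter condition and a repulsion condition:

$$\sup_{t>0}\ \inf_{|x|\le1,\,|v|=1}\mathbb E\big[\mathbf 1_{|X_t^x|<1}|J_t^xv|^{-q}\big]=\infty, \tag{E$_q$}$$

$$\sup_{|v|=1}\mathbb E|J_t^xv|^{-q}\le C(1+|x|)^{C}e^{-ct}\quad\text{for all }x,t. \tag{R$_q$}$$

Define
$$q_+=\inf\{q:(\mathrm E_q)\text{ holds}\},\qquad q_-=\sup\{q:(\mathrm R_q)\text{ holds}\},\qquad\sup\emptyset=0.$$
Jensen's inequality gives $q_-\le q_+$. We call (1) *chaotic* if $q_->0$. This implies a positive top Lyapunov exponent.

The next assumption is used only to identify $q_-$ with $q_+$.

**Assumption 2 (Nondegeneracy).** For some $t_0>0$, the time-$t_0$ transition probabilities of the projective process $\Theta_t=(X_t^x,[J_t^xv])$ are mutually equivalent, and depend continuously on the initial state in total variation.

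### 2.2. General springs

For independent standard Gaussians $\eta_n=(\eta_n^1,\eta_n^2)\in\mathbb R^{2d}$, set
$$\Delta W_n=\sqrt h\,\eta_n^1,\qquad\Delta Z_n=\tfrac12h^{3/2}(\eta_n^1+\eta_n^2/\sqrt3).$$
One step of the order 1.5 scheme is

$$y\mapsto y+ha(y)+\Delta W_n+Da(y)\Delta Z_n+\tfrac12h^2\mathcal Aa(y). \tag{2}$$

We denote this scheme by $\overline X^h$. The coarse scheme uses step $2h$ and the increments $\Delta W_{2k}+\Delta W_{2k+1}$ and $\Delta Z_{2k}+\Delta Z_{2k+1}+h\Delta W_{2k}$. The terminal time $T$ is a multiple of $2h$.

Let $\mathcal F_n$ be generated by $\eta_0,\dots,\eta_{n-1}$ and any independent auxiliary randomness. A *spring* is a pair of sequences $u^f_n,u^c_n$ of $\mathcal F_n$-measurable vectors in $\mathbb R^{2d}$. The fine and coarse trajectories $Y^f,Y^c$ start at $x_0$ and are driven by $\eta_n+u^f_n$ and $\eta_n+u^c_n$. The weights and the level correction are

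$$R^\bullet=\prod_{n<T/h}\exp\big(-\langle u_n^\bullet,\eta_n\rangle-\tfrac12|u_n^\bullet|^2\big),\qquad\mathcal D(\Phi)=\Phi(Y_T^f)R^f-\Phi(Y_T^c)R^c .$$

Every spring satisfies $\mathbb E\mathcal D(\Phi)=\mathbb E\Phi(\overline X_T^h)-\mathbb E\Phi(\overline X_T^{2h})$. The definition includes the spring of [12], as well as nonlinear, time-dependent and path-dependent ones. The best attainable variance is
$$\mathcal V(h,T)=\inf_{\text{springs}}\ \sup_{\Phi\in\mathcal P}\operatorname{Var}\mathcal D(\Phi).$$

With $h_\ell=2^{-\ell}h_0$, any spring on each level, and independent samples, the MLMC estimator and its cost are

$$\widehat\Phi=\frac1{N_0}\sum_{i=1}^{N_0}\Phi(\overline X_T^{h_0,i})+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\mathcal D_\ell^i(\Phi),\qquad\mathrm{Cost}=\sum_{\ell=0}^L\frac{N_\ell T}{h_\ell}. \tag{3}$$

### 2.3. The capture spring

For $q>0$ put

$$r=h^{3/(2+q)},\qquad\tau=r^{-q},\qquad\delta_q(h,T)=\min(T,\tau)\,h^3=\min\big(Th^3,h^{6/(2+q)}\big). \tag{4}$$

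Let $Y_k=Y^f_{2hk}$, let $G_k=Y^f_{2hk}-Y^c_{2hk}$ be the gap, and let $S=\Lambda+1$. The fine trajectory is never shifted. The coarse one is treated as follows.

1. Use no shift until the first index $\sigma$ with $2h\sigma\ge T-\tau$, $|Y_\sigma|\le1+|x_0|$ and $|G_\sigma|\le r$.
2. For $k\ge\sigma$, take $u^c_{2k}=0$ and $u^c_{2k+1}=2S\sqrt h\,(G_k,-\sqrt3G_k)$. This adds $2ShG_k$ to the coarse step.
3. Switch off permanently as soon as the next shift would make $\sum_n|u_n^c|^2$ exceed $1$.

The extra work per step is bounded. If $T\le\tau$, then $\sigma=0$.

## 3. Theoretical results

We first locate the exponents, then bound the variance from both sides, and finally deduce the cost.

**Theorem 1 (Critical exponents).** We always have $q_-\le d$ and $q_+<\infty$. If (1) is chaotic and Assumption 2 holds, then $q_-=q_+=:q_*\in(0,d]$.

Since $q_+$ is finite, the next theorem applies to every drift considered in [12].

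**Theorem 2 (Variance of the capture spring).** Let $q>q_+$. For small $h$ and all $T\ge2$, the capture spring satisfies
$$\sup_{\Phi\in\mathcal P}\mathbb E\,\mathcal D(\Phi)^2\le C\delta_q(h,T).$$
Suppose that a Borel set $A$ is regular, in the sense that $\operatorname{vol}\{x:\operatorname{dist}(x,\partial A)\le s\}\le C_As$ for $s\le1$. Then, with $C$ also depending on $C_A$,
$$\mathbb E\,\mathcal D(\mathbf 1_A)^2\le C\big(\delta_q(h,T)+h^{5/4}\big).$$

No restriction links $h$ to $T$, and the bound stops growing at $T=\tau$. Our main result shows that this behaviour is optimal.

**Theorem 3 (Lower bound for all springs).** Let $0<q<q_-$. There are $c,C>0$ such that, for small $h$ and all $T\ge C|\log h|$,
$$\mathcal V(h,T)\ge c\,\delta_q(h,T).$$
It suffices to test the payoffs $1,x_1,\dots,x_d$.

For a nondegenerate chaotic SDE, Theorems 1–3 give, uniformly in $T\ge|\log h|^2$,

$$\mathcal V(h,T)=h^{o(1)}\min\big(Th^3,\ h^{6/(2+q_*)}\big). \tag{5}$$

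To state the cost, define
$$\gamma(q)=\max\Big\{1,\ \frac43\Big(1-\frac1q\Big)\Big\}.$$

**Theorem 4 (Computational complexity).** The following statements hold for small $\epsilon$.

1. Let $q>q_+$. With capture springs and suitable parameters, (3) has mean-square error at most $\epsilon^2$ for all $\Phi\in\mathcal P$, and $\mathrm{Cost}\le C\epsilon^{-2}|\log\epsilon|^{\gamma(q)}$. The same holds for the indicator of a regular set.
2. Let $0<q<q_-$ and $c_0>0$. Suppose an estimator (3) has variance at most $\epsilon^2$ for all $\Phi\in\mathcal P$, and
$$T\ge c_0|\log\epsilon|,\qquad h_L\le\epsilon^{c_0}. \tag{6}$$
Then $\mathrm{Cost}\ge c\,\epsilon^{-2}|\log\epsilon|^{\gamma(q)}$.
3. Let $0<q<q_-$. Append to (1) two independent Ornstein–Uhlenbeck coordinates with rates $\Lambda$ and $2\Lambda$, both started at $1$. This does not increase $q_+$. For the enlarged SDE, every estimator (3) with mean-square error at most $\epsilon^2$ on $\mathcal P$ obeys the lower bound in part 2, without assuming (6).

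Conditions (6) are the usual way of controlling the bias, as in [7, 12].

## 4. Examples

Let $d\ge2$. Enumerate as $(k_j,\sigma_j)$, $j=1,2,\dots$, the finitely many pairs
$$\Big(e_i,\ \sqrt{\tfrac d{d-1}}\,e_l\Big)\quad(i\ne l),\qquad\Big(\frac{e_i\pm e_l}{\sqrt2},\ \frac{e_i\mp e_l}{\sqrt{d-1}}\Big)\quad(i<l).$$
We perturb a linear drift by rapidly oscillating shears:

$$a(x)=-\mu x+e^{-|x|^2/\varrho^2}\sum_j\sigma_j\sin\big(jK\langle k_j,x\rangle\big). \tag{7}$$

The perturbation is a Schwartz function. For $\mu>0$, Assumption 1 and the drift assumptions of [12] therefore hold.

**Theorem 5 (Prescribing the exponent).** Let $0<q_1<q_2<d$ and $\mu=d-(q_1+q_2)/2$. If $\varrho$ is large and then $K$ is large, (7) is chaotic, satisfies Assumption 2, and has $q_1\le q_*\le q_2$.

Combining the five theorems gives the limits of the method.

**Corollary.** Among nondegenerate chaotic SDE in dimension $d\ge2$, the infimum of the optimal long-time variance order in (5) is $6/(2+d)$. Under (6), the supremum of the optimal logarithmic cost exponent is $\gamma(d)$, which exceeds $1$ exactly when $d\ge5$.

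Every SDE satisfying Assumption 1 admits a cost exponent below $4/3$. For every $\gamma<4/3$, there is such an SDE for which no estimator (3) attains mean-square error $\epsilon^2$ on $\mathcal P$ at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^\gamma)$.

## 5. Conclusion and future scope

The logarithmic exponents $3/2$ and $5/3$ in [12] can both be lowered below $4/3$, and $4/3$ is the best exponent valid for all SDE. For nondegenerate chaotic SDE, a spring can remove the growth of the variance in $T$, but its order in $h$ must then drop from $3$ to $6/(2+q_*)$.

The lower bounds concern the scheme (2), the estimator (3) and payoff-independent shifts. They do not cover reflection couplings, time averages or importance sampling tailored to one payoff. Our constants are not explicit, and we make no claim about performance at practical tolerances. We also leave open whether $q_+\le d$ holds without Assumption 2.

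## 6. Theoretical proofs

### Preliminary estimates

Write $\xi_k=(\eta_{2k},\eta_{2k+1})$. Let $\Psi^f(y,\xi)$ denote two fine steps and $\Psi^c(y,\xi)$ one coarse step. The local defect is $e=\Psi^f-\Psi^c$.

A *forced chain* consists of an unshifted fine trajectory $Y_k$ and a coarse trajectory $Y_k-G_k$ that receives an extra displacement $f_k$ at step $k$. The displacement may depend on all noise up to and including $\xi_k$. Thus

$$G_{k+1}=G_k+\lambda_k+e_k-f_k,\qquad e_k=e(Y_k,\xi_k),\quad\lambda_k=\lambda(Y_k,G_k,\xi_k), \tag{8}$$

where $\lambda(y,g,\xi)=\Psi^c(y,\xi)-\Psi^c(y-g,\xi)-g$. By (2),
$$\lambda(y,g,\xi)=2h\big(a(y)-a(y-g)\big)+\lambda'(y,g,\xi).$$
Here $\lambda'$ vanishes at $g=0$ and is $Ch^{3/2}(1+|\xi|)$-Lipschitz in $g$. The chain is *free* if $f=0$. A *block of length* $t$ consists of $n=\lceil t/(2h)\rceil$ coarse steps.

**Lemma 1 (Moments and defect).** Let $p\ge2$ be an integer, $w_p(y)=(1+|y|^2)^p$ and $\kappa(y)=1+h^{1/4}|y|$. For small $h$, the scheme started at $y$ satisfies

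$$\mathbb Ew_p(\overline X_t^h)\le e^{-p\alpha t}w_p(y)+C \tag{9}$$

at all grid times, and so does the exact solution. Moreover,
$$\|e(y,\xi)\|_p\le Ch^2\kappa(y)^3,\qquad|\mathbb Ee(y,\xi)|\le Ch^{5/2}\kappa(y)^3 .$$
Locally uniformly in $y$, we have $\mathbb Ee=o(h^{5/2})$ and $h^{-2}e\to H(y,\xi)$ in $L^p$. The limit $H$ is a centred even quadratic polynomial in $\xi$. It depends linearly on $D^2a(y)$ and vanishes identically only if $D^2a(y)=0$.

*Proof.* One step is a Gaussian with covariance $\mathcal O(h)$ and mean $m$ satisfying
$$1+|m|^2\le(1-2\alpha h+Ch^2)(1+|y|^2)+Ch.$$
Expanding $w_p$ bounds its expectation after the step by
$$(1-\tfrac32p\alpha h)w_p(y)+Chw_{p-1}(y)\le(1-p\alpha h)w_p(y)+Ch.$$
Iteration gives (9). For the exact solution, use Itô's formula.

Let $y'$ be the state after one fine step. Evaluating coefficients at $y$ unless indicated otherwise,
$$e=h\big[a(y')-a-Da\,\Delta W_0-h\mathcal Aa\big]+(Da(y')-Da)\Delta Z_1+\tfrac{h^2}2\big(\mathcal Aa(y')-\mathcal Aa\big).$$
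We have $y'-y=\Delta W_0+ha+\zeta$, with $|ha|\le Ch^{3/4}\kappa$ and $\|\zeta\|_p\le Ch^{3/2}\kappa$. Taylor's formula gives
$$e=\tfrac h2\big(D^2a[\Delta W_0,\Delta W_0]-h\Delta a\big)+h^2D^2a[\Delta W_0,a]+(Da(y')-Da)\Delta Z_1+e',$$
where $\|e'\|_p\le Ch^{5/2}\kappa^3$. The first three terms are centred and are $\mathcal O(h^2\kappa)$ in $L^p$.

For bounded $y$, continuity of $D^3a$ and $D\mathcal Aa$ gives, in $L^p$,
$$e'=h(Da)^2\Delta Z_0+\tfrac h6D^3a[\Delta W_0,\Delta W_0,\Delta W_0]+\tfrac{h^2}2D(\mathcal Aa)\Delta W_0+o(h^{5/2}).$$
The explicit terms are again centred. Finally,
$$H=\tfrac12\big(D^2a[\eta_0^1,\eta_0^1]-\Delta a\big)+\tfrac12D^2a[\eta_0^1,\eta_1^1+\eta_1^2/\sqrt3].\qquad\square$$

Burkholder's inequality and Lemma 1 imply, for deterministic coefficients $c_i$ and a deterministic starting point,

$$\Big\|\max_k\Big|\sum_{i<k}c_ie_i\Big|\Big\|_p\le C\kappa(Y_0)^3\Big(h^2\big(\textstyle\sum c_i^2\big)^{1/2}+h^{5/2}\sum|c_i|\Big). \tag{10}$$

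Consider a block of length $t\ge1$. Let $G^\circ$ be the free gap with the same initial state as $G$, and put $e^*=\max_k|\sum_{k\le i<n}e_i|$. On the event $\Omega_0=\{|\xi_k|\le h^{-1/4}\text{ for }k<n\}$, the map $\lambda$ is $3\Lambda h$-Lipschitz in $g$ for small $h$. Gronwall's inequality, applied forwards and backwards, gives on $\Omega_0$

$$|G_n-G_n^\circ|\le C_t\Big(\sum_{k<n}|f_k|^2/h\Big)^{1/2},\qquad|G_0|\le e^{6\Lambda t}\big(|G_n^\circ|+e^*\big). \tag{11}$$

The probability of $\Omega_0^c$ tends to zero faster than every power of $h$.

**Lemma 2 (Limits over a block).** Fix $t$, let $h\to0$, and start the free chain at $(y_h,g_h)$ with $y_h\to x$.

(a) If $g_h\to g$, then $(Y_n,G_n)$ converges in law to $(X_t^x,X_t^x-X_t^{x-g})$.

(b) If $s_h\to0$, $g_h/s_h\to v$ and $h^{3/2}/s_h\to\rho<\infty$, then $(Y_n,G_n/s_h)$ converges in law to $(X_t^x,V_t)$, where
$$dV=Da(X)V\,dt+\rho\,\Sigma(X)\,dB,\qquad V_0=v.$$
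Here $B$ is a Brownian motion independent of $W$, and $\Sigma\Sigma^\top=\frac12\mathbb E[HH^\top]$.

*Proof.* We use [21, Theorem 11.2.3]. Markov chains converge to a well-posed diffusion if their increment means and covariances per unit time converge locally uniformly to its continuous coefficients, and their third absolute moments per unit time tend to zero locally uniformly.

Equation (8) and Lemma 1 give these limits. In (b), the defect contributes no drift because $\mathbb Ee=o(h^{5/2})$. Its limiting covariance with the increment of $Y$ vanishes because $H$ is even. Expanding $H$ in Hermite polynomials gives a choice of $\Sigma$ that is linear in $D^2a$. It is bounded and Lipschitz, so the limit is well posed. $\square$

Uniform bounds over compact sets of initial data follow from Lemma 2 by passing to convergent subsequences. We use this without further comment.

**Lemma 3 (Contraction is possible).** For each $R\ge1$ there are $t,p_0>0$ and $\theta<1$ such that
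$$\mathbb P\big(|X_t^x|\le\tfrac12,\ |X_t^x-X_t^{x-g}|\le\theta|g|\big)\ge p_0\qquad\text{for }|x|,|g|\le R.$$

*Proof.* Let $g\ne0$ and $N=\lceil\sqrt{2\beta/\alpha}/|g|\rceil$. Dissipativity gives
$$\sum_{k=1-N}^N\langle g,a(kg)-a(kg-g)\rangle=\langle g,a(Ng)-a(-Ng)\rangle\le-\alpha N|g|^2 .$$
Put $A(x,g)=\int_0^1Da(x-sg)\,ds$, which is bounded and Lipschitz. For one of the points $x_g=kg$, we have $\langle g,A(x_g,g)g\rangle\le-\alpha|g|^2/2$ and $|x_g|\le R+\sqrt{2\beta/\alpha}$.

The gap $g_s=X_s^x-X_s^{x-g}$ solves $\dot g_s=A(X_s^x,g_s)g_s$. Hence $|g_s-g|\le Cs|g|$ for $s\le1$, and $\frac d{ds}\log|g_s|\le\Lambda$. For a sufficiently small $t$, this derivative is at most $-\alpha/4$ whenever $s\le t$ and $|X_s^x-x_g|\le t$.

By (F3), with probability bounded below, $X^x$ spends all but a fraction $\alpha/(2\alpha+8\Lambda)$ of $[0,t]$ in that ball and ends with $|X_t^x|\le1/2$. On this event $|g_t|\le e^{-\alpha t/8}|g|$. $\square$

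### Proof of Theorem 1

Let $g\to0$ along a direction $v$ in Lemma 3, and iterate the resulting bound. For $|x|\le1$ and $|v|=1$,
$$\mathbb E\big[\mathbf 1_{|X_{jt}^x|<1}|J_{jt}^xv|^{-q}\big]\ge(p_0\theta^{-q})^j .$$
Thus $(\mathrm E_q)$ holds for large $q$.

Let $B$ be the open unit ball. The Cauchy–Schwarz inequality and the change of variables $x\mapsto X_t^x$ give
$$\Big(\int_B\mathbb P(X_t^x\in B)\,dx\Big)^2\le\operatorname{vol}(B)\int_B\mathbb E\big[1/\det J_t^x\big]\,dx .$$
The left side has a positive limit. The spherical average of $|J_t^xv|^{-d}$ equals $1/\det J_t^x$, so $(\mathrm R_d)$ would force the right side to zero. Therefore $q_-\le d$.

Now assume chaos and Assumption 2, and let $0<q<q_+$. Define
$$Qf(x,[v])=\mathbb E\big[|J_{t_0}^xv|^{-q}f(\Theta_{t_0})\big],\qquad|v|=1.$$
Take $w=w_p$ with $p$ large, and write $|f|_w=\sup|f|/w$. By (9), $Qw\le w/4+C$. Hence $Qw\le w/2$ outside a compact set $\mathcal K$ containing $\{|x|\le1\}$.

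For $z\in\mathcal K$, let $m_z$ be the law of $\Theta_{t_0}$ started at $z$, weighted by $w$. These measures are equivalent. They are continuous in total variation, by Assumption 2 and the bound (9) for $w^2$. By Dini's theorem, the mass of $(m_z-Mm_{z'})^+$ tends to zero uniformly on $\mathcal K^2$ as $M\to\infty$. Since $|J_{t_0}v|^{-q}$ is bounded above and below,
$$|Qf|_w\le\tfrac12|f|_w+C\inf_{\mathcal K}Qf\qquad(f\ge0).$$

Condition $(\mathrm E_q)$ fails, so $\inf_{\mathcal K}Q^j\mathbf 1_B$ is bounded in $j$. The last inequality shows that $|Q^j\mathbf 1_B|_w$ is bounded. By (F3), $Qw\le w/2+CQ\mathbf 1_B$, so $|Q^jw|_w$ is bounded too. Consequently $\mathbb E|J_t^xv|^{-q}\le Cw(x)$ for all $t$.

Chaos provides $(\mathrm R_{q_0})$ for some $q_0>0$. Hölder interpolation now gives $(\mathrm R_{q'})$ for every $q'<q$. Thus $q_-\ge q_+$. $\square$

### Proof of Theorem 2

Choose $q_1<q$ satisfying $(\mathrm E_{q_1})$, and write $\delta=\delta_q(h,T)$.

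*Step 1: the probability of an encounter.* Choose $t$ for which the infimum in $(\mathrm E_{q_1})$ is at least $3$, and set $M=2e^{\Lambda t}$. For a free block of length $t$ started at $(y,g)$, define
$$\Gamma=|g|/|G_n|,\qquad F=\{|Y_n|<1,\ M^{-1}<\Gamma<M\}.$$
Since $h^{3/2}/r\to0$, Lemma 2(b) applies with $s_h=|g|$ and $\rho=0$. It provides $\iota\in(0,1)$ such that, for small $h$,
$$m(y,g):=\mathbb E[\mathbf 1_F\Gamma^{q_1}]\ge2\qquad\text{if }|y|\le1,\ r\le|g|\le\iota.$$

Start with $|y|\le1$ and $r<|g|\le\iota':=4^{-1/q_1}\iota$. Stop at the first block boundary where $|G|\notin(r,\iota)$. Define a probability $\widetilde{\mathbb P}$ by weighting each block before that time with $\mathbf 1_F\Gamma^{q_1}/m$.

Under $\widetilde{\mathbb P}$, the conditional expectation of $|G|^{q_1}$ is at least halved in every block. Exit above $\iota$ therefore has probability at most $1/4$. So does survival for $\lceil q_1\log_2(1/r)\rceil$ blocks.

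On exit below $r$, the factors $\Gamma$ telescope and the final gap exceeds $r/M$. Hence $d\widetilde{\mathbb P}/d\mathbb P\le(M/r)^{q_1}$ on that event. Under $\mathbb P$, the set $\{|y|\le1,|g|\le r\}$ is thus reached within time $C|\log h|$ with probability at least $\frac12(r/M)^{q_1}$.

Next start from any state with $|y|,|g|\le1/h$. By (9), after time $C|\log h|$ both trajectories lie in a fixed ball with probability at least $1/2$. Iterating Lemma 3 and using Lemma 2(a), the chain then reaches $\{|y|<1,|g|<\iota'\}$ in a fixed time with probability at least $c$.

Each trial of duration $C|\log h|$ therefore succeeds with conditional probability at least $cr^{q_1}$. For $T>\tau$, repeated trials give

$$\mathbb P(2h\sigma>T-\tau/2)\le\exp\big(-cr^{q_1-q}/|\log h|\big)+C\tau h^{22}\le Ch^{18}. \tag{12}$$

The second term accounts for trials starting with $|y|$ or $|g|$ above $1/h$. We used (9) and $\tau\le h^{-3}$.

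*Step 2: holding the trajectories.* Ignore the energy cutoff for now, and condition on the state at $\sigma$. Put $A_\sigma=0$ and $A_{k+1}=(1-2Sh)A_k+e_k$. By (10), $\|A_k\|_p\le Ch^{3/2}$. Also $\|\lambda_k\|_p\le(2\Lambda+1)h\|G_k\|_p$ for small $h$. Equation (8) gives
$$\|G_{k+1}-A_{k+1}\|_p\le(1-h)\|G_k-A_k\|_p+Ch\|A_k\|_p .$$
It follows that

$$\|G_{\sigma+k}\|_p\le e^{-hk}|G_\sigma|+Ch^{3/2}. \tag{13}$$

Here $G_\sigma=0$ if $T\le\tau$, and $|G_\sigma|^2\le r^2=\delta$ otherwise. The spring acts for time at most $\min(T,\tau)$. Its uncut energy $\widetilde{\mathcal E}=16S^2h\sum_{\sigma\le k<T/(2h)}|G_k|^2$ thus satisfies $\|\widetilde{\mathcal E}\|_p\le C\delta$ for each fixed $p$. Taking $p\ge3(2+q)$ shows that the cutoff is triggered with probability at most $Ch^{18}$.

*Step 3: Lipschitz payoffs.* The actual energy is at most $\min(1,\widetilde{\mathcal E})$. All fixed positive and negative moments of $R^c$ are therefore bounded. Burkholder's inequality gives
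$$\|1-R^c\|_4\le\|1+R^c\|_8\|\log R^c\|_8\le C\sqrt\delta .$$
Under $R^c\,d\mathbb P$, the coarse trajectory is the plain scheme. Hence
$$\mathbb E|Y_T^c|^p\le\big(\mathbb E[R^c|Y_T^c|^{2p}]\ \mathbb E[1/R^c]\big)^{1/2}\le C.$$

Apply (13) outside the two exceptional events, and Hölder's inequality on them. This yields $\|Y_T^f-Y_T^c\|_6\le Ch^{3/2}$. The first assertion follows from

$$\mathcal D(\Phi)=\Phi(Y_T^f)-\Phi(Y_T^c)+\Phi(Y_T^c)(1-R^c). \tag{14}$$

For later use, note that Step 1 is unnecessary when $T\le\tau$. In that case the constant grows at most polynomially in $|x_0|$, and the threshold for $h$ is independent of $x_0$.

*Step 4: indicators.* For a free chain started at $(y,0)$, equations (8), (10) and Gronwall's inequality give $\|G_k\|_6\le C(1+|y|)^3h^{3/2}$ on bounded time intervals. Summing over the step sizes $2^{-j}h$ gives the same bound for the strong error of (2).

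Start an exact solution $X'$ from the fine trajectory at a grid time in $[T-2,T-1]$, with the same noise. Both $Y_T^f$ and $Y_T^c$ are within $Ch^{3/2}$ of $X_T'$ in $L^6$. By (F2) and Markov's inequality,
$$\mathbb P\big(\mathbf 1_A(Y_T^f)\ne\mathbf 1_A(Y_T^c)\big)\le\mathbb P\big(\operatorname{dist}(X_T',\partial A)\le h^{5/4}\big)+Ch^{3/2}\le Ch^{5/4}.$$
Now use (14). $\square$

### Proof of Theorem 3

Choose $q_1>q$ satisfying $(\mathrm R_{q_1})$. For $0<s\le1$ and $w=w_p$, define
$$\langle g\rangle_s=\max\big(s,\min(|g|,1)\big),\qquad U_s(y,g)=w(y)\langle g\rangle_s^{-q}.$$
Then $U_s\ge1$, and

$$U_s(y,g)\le U_s(y,g')\big(1+|g-g'|/s\big)^q . \tag{15}$$

*Step 1: the diagonal repels the free chain.* We claim that there are $p,t,K,b\ge1$ such that, for small $h$, a free block of length $t$ satisfies

$$\mathbb EU_s(Y_n,G_n^\circ)\le\tfrac14U_s(y,g)+b \tag{16}$$

whenever $|y|\le h^{-1/4}$ and $Kh^{3/2}\le s\le\min(|g|,1)$.

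Let $\Gamma=\langle g\rangle_s/\langle G_n^\circ\rangle_s$. By (11), $\Gamma\le e^{6\Lambda t}(1+e^*/s)$ on $\Omega_0$. Everywhere $\Gamma\le h^{-3/2}$. Thus (10) gives
$$\|\Gamma\|_{q_1+2}\le2e^{6\Lambda t}$$
if $K$ is large and $h$ is small, depending on $t$. Hölder's inequality and (9) give
$$\mathbb E[w(Y_n)\Gamma^q]\le\big(e^{-p\alpha t}w(y)+C_1\big)(\mathbb E\Gamma^{q_1})^{q/q_1},$$
with $C_1$ independent of $t$.

Choose $p>6\Lambda q/\alpha$ so that $w$ dominates the polynomial in $(\mathrm R_{q_1})$. Then choose $t$ so large that, for all $x$ and unit $v$,
$$e^{-p\alpha t}(2e^{6\Lambda t})^q\le\tfrac18,\qquad C_1\big(\mathbb E|J_t^xv|^{-q_1}\big)^{q/q_1}\le\tfrac1{16}w(x).$$

The quantity $I=C_1(\mathbb E\Gamma^{q_1})^{q/q_1}$ is bounded, so $I\le w(y)/8$ outside a fixed ball. Inside that ball, use $\Gamma\le|g|/\min(|G_n^\circ|,1)$, Lemma 2(b) with $\rho=0$, and uniform integrability of $\Gamma^{q_1}$. They give $I\le w(y)/8$ when $|g|$, $1/K$ and $h$ are at most some $\iota>0$. If $|g|>\iota$, then $I\langle g\rangle_s^{-q}$ is at most a constant $b$. This proves (16).

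*Step 2: a weakly forced chain escapes.* Put $\delta=c_1\delta_q(h,T)$, with $c_1$ small. Consider a forced chain started at $(x_0,0)$ that satisfies

$$\sum_k|f_k|^2/h\le\delta\quad\text{almost surely}. \tag{17}$$

Steps 2 and 3 will show that

$$\mathbb P\big(|G_{T/(2h)}|^2\le\delta\big)\le\tfrac12 . \tag{18}$$

Observe the chain at the boundaries of its last $m=\lfloor\min(T,\tau)/(2t)\rfloor$ blocks. Let $\mathcal E_j$ be the contribution of block $j$ to (17). Kill the chain at a boundary if $|Y|>h^{-1/4}$ there, or if $\Omega_0$ failed in the preceding block. Since $m\le h^{-3}$, the killing probability tends to zero by (9). All Lyapunov functions are set to zero after killing.

Take $s=Kh^{3/2}$ and
$$\psi=\log\min(U_s,s^{-q})\in[0,C|\log h|].$$
Fix $R_1$ with $\mathbb P(|Y_k|>R_1)\le1/16$ for all $k$. From a surviving state with $U_s>4b$, a free block satisfies

$$\mathbb E\psi(Y_n,G_n^\circ)\le\psi(y,g)-c\,\mathbf 1_{|y|\le R_1}. \tag{19}$$

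To see this, suppose first that $U_s<s^{-q}$. Then $|g|>s$, and (16) with Jensen's inequality gives a decrease of at least $\log2$.

Otherwise $\psi$ is at its maximum and cannot increase. If also $|y|\le R_1$, then $|g|\le Cs$, and Lemma 2(b) applies with $\rho=1/K$. The drift is not affine, because an affine dissipative drift violates $(\mathrm R_{q_1})$. By (F3), $X$ visits $\{\Sigma\ne0\}$ with positive probability. Conditionally on such a path, $V_t$ is Gaussian with nonzero covariance. Hence the open event $\{|V_t|^q>2w(X_t)\}$ has positive probability. It follows that $\psi$ falls by at least $\log2$ with probability bounded below, proving (19).

By (11) and (15), forcing adds at most $C\sqrt{\mathcal E_j/h^3}$ to $\psi$ in block $j$. Let $\nu$ be the first boundary at which $U_s\le4b$ or the chain is killed, capped at $m$. Sum (19) up to $\nu$ and use $\sum_j\sqrt{\mathcal E_j}\le\sqrt{m\delta}$. This gives
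$$m\,\mathbb P(\nu=m)\le\mathbb E\nu\le\frac m{16}+C|\log h|+C\sqrt{m\delta/h^3}.$$
We have $\delta\le4c_1tmh^3$. Thus $\mathbb P(\nu=m)\le1/8$ if $c_1$ is small and $T/|\log h|$ is large.

*Step 3: it is unlikely to return.* Put $s'=K'\sqrt\delta$, where $K'\ge1$ satisfies $(1+C_t/K')^q\le2$. For small $h$ we have $s\le s'\le1$. By (11), (15) and (16), the conditional expectation of $U_{s'}$ increases by at most $2b$ per block while $|G|>s'$.

If the chain survives at $\nu<m$, then $U_{s'}\le U_s\le4b$ there. On $\{|g|\le s'\}$ we have $U_{s'}\ge(s')^{-q}$. Optional stopping bounds the probability of reaching that set alive, at a later boundary, by
$$(s')^q(4b+2bm)\le6b(K')^qc_1^{q/2}.$$
Here we used $m\le\tau$ and $\delta\le c_1\tau^{-2/q}$. The bound is at most $1/8$ for small $c_1$. Adding the three probabilities proves (18).

*Step 4: a small second moment implies weak forcing.* Take any spring, and suppose that $\mathbb E\mathcal D(\Phi)^2\le V$ for $\Phi=1,x_1,\dots,x_d$, where $V>0$ is small.

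Under $d\mathbb Q=R^f\,d\mathbb P$, the variables $\widetilde\eta_n=\eta_n+u_n^f$ are standard Gaussians independent of the past. With $u=u^c-u^f$,
$$M:=R^c/R^f=\prod_n\exp\big(-\langle u_n,\widetilde\eta_n\rangle-\tfrac12|u_n|^2\big).$$
The second-moment bounds imply

$$\mathbb E^{\mathbb Q}|1-M|\le\sqrt V,\qquad\mathbb E^{\mathbb Q}|Y_T^f-MY_T^c|\le d\sqrt V. \tag{20}$$

Interpolate the $\widetilde\eta_n$ by Brownian bridges. Then $M$ is the terminal value of a continuous martingale. By the Dambis–Dubins–Schwarz theorem, it is a time change of $\exp(B_s-s/2)$, where $B$ is a Brownian motion run until $\mathcal E=\sum_n|u_n|^2$.

Put $z=32\sqrt V\le1/2$. By Doob's inequality, the martingale stays within $z$ of $1$ except on an event of probability $1/32$. If it stays there and $\mathcal E>s$, then $|B_s-s/2|\le2z$. For $s=(64z)^2$, this last event has probability at most $1/32$. Hence $\mathbb Q(\mathcal E>CV)\le1/16$.

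Next,
$$M(Y_T^f-Y_T^c)=(Y_T^f-MY_T^c)+(M-1)Y_T^f .$$
Equations (9), (20) and Markov's inequality therefore give

$$\mathbb Q\big(\mathcal E\le CV,\ |Y_T^f-Y_T^c|^2\le CV\big)\ge\tfrac34 . \tag{21}$$

The coarse step is affine in its noise, with linear part of norm at most $C\sqrt h$. Under $\mathbb Q$ the pair is thus a forced chain with $\sum_k|f_k|^2/h\le C\mathcal E$. Switch this force off just before the sum would exceed $\delta$. The modified chain satisfies (17).

If $V$ were a sufficiently small multiple of $\delta$, the two chains would agree on the event in (21), contradicting (18). So one of the $d+1$ payoffs has second moment at least $c\,\delta_q(h,T)$.

*Step 5: subtracting the mean.* Choose a multiple $T_0=\mathcal O(|\log h|)$ of $2h$ for which the exponential in (F1) is at most $h^{3/2}$. Apply Theorem 2 at time $T_0$, with any fixed exponent above $q_+$, and sum over the step sizes $2^{-j}h$.

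Recall the polynomial dependence on the initial point noted in that proof. For $\Phi\in\mathcal P$, both plain schemes started at $y$ have expectation at time $T_0$ within $C(1+|y|)^C\sqrt{T_0}\,h^{3/2}$ of $\pi(\Phi)$. The Markov property at $T-T_0$ and (9) give
$$|\mathbb E\mathcal D(\Phi)|^2\le Ch^3|\log h|.$$
This is at most half the bound of Step 4 when $T/|\log h|$ is large and $h$ is small. $\square$

*Remark.* The lower bound remains valid when independent coordinates are appended to (1), even if the spring uses them. Their noise only enlarges the filtration, and their shifts only add to $\mathcal E$.

### Proof of Theorem 4

*Part 1.* Decreasing $q$ if necessary, assume $q\ne4$. Fix a small $h_0$ with $1/h_0\in\mathbb N$, and take an integer $T\asymp|\log\epsilon|$ that makes the error in (F1) at most $\epsilon/4$. For both kinds of payoff, the second moments on the levels satisfy
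$$V_0\le C,\qquad V_\ell\le C\big(\delta_q(h_\ell,T)+h_\ell^{5/4}\big).$$
The discretization bias is at most $\sum_{\ell>L}\sqrt{V_\ell}$. It is at most $\epsilon/4$ for a suitable $h_L\asymp\epsilon^{8/5}$.

The usual allocation $N_\ell\propto\sqrt{V_\ell h_\ell}$, rounded up, gives variance at most $\epsilon^2/2$ and
$$\mathrm{Cost}\le C\epsilon^{-2}T\Big(\sum_{\ell=0}^L\sqrt{V_\ell/h_\ell}\Big)^2+CT\epsilon^{-8/5}.$$
If $q<4$, the sum is bounded. If $q>4$, the terms coming from $\delta_q$ decay geometrically on both sides of $h_*=T^{-(2+q)/(3q)}$. The squared sum is then at most $CTh_*^2=CT^{\gamma(q)-1}$.

*Part 2.* Put $T_1=c_0|\log\epsilon|$. Take $h_*=T_1^{-(2+q)/(3q)}$ if $q>4$, and a small constant otherwise. For small $\epsilon$, we have $h_L\le h_*$.

If $h_0>h_*$, some level $\ell\ge1$ has $h_\ell\in(h_*/2,h_*]$. Theorem 3 forces $N_\ell\ge c\epsilon^{-2}\delta_q(h_*,T_1)$. That level alone costs at least
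$$c\epsilon^{-2}\delta_q(h_*,T_1)\,T_1/h_*\ge c\epsilon^{-2}T_1^{\gamma(q)}.$$

If $h_0\le h_*$, the first coordinate of $\overline X_T^{h_0}$ has variance at least $c$. Indeed, by (9) the last block of length $1$ starts in a fixed ball with probability at least $1/2$. Lemma 2(a) and (F2) then bound its conditional variance below. Level $0$ consequently costs at least $c\epsilon^{-2}T_1/h_*$, which also suffices.

*Part 3.* Let $\widetilde J$ be the Jacobian of the enlarged system. For a unit vector $v$, let $v'$ be its normalized component in the original coordinates, or any unit vector if that component is zero. Since $|J_tv'|\ge e^{-\Lambda t}$, we have $|\widetilde J_tv|\le|J_tv'|$.

The new coordinates are independent of the old ones and have bounded moments. By (F3), one further unit of time brings the whole state from a fixed ball into the unit ball with probability bounded below. So $(\mathrm E_q)$ is inherited, and $q_+$ does not increase.

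By the remark after the proof of Theorem 3, it remains to derive (6). Put $z=\Lambda h_L$ and $m(z)=1-z+z^2/2$. The two new coordinate payoffs have biases $m(z)^{T/h_L}$ and $m(2z)^{T/h_L}$, and both must be at most $\epsilon$. The second condition gives $z<1$. Since $m(z)\ge e^{-z}$, the first gives $T\ge|\log\epsilon|/\Lambda$.

The numerical variance of the first new coordinate is at most its stationary value,
$$\frac1{2\Lambda}\cdot\frac{1-z+z^2/3}{1-z+z^2/2-z^3/8}\le\frac1{2\Lambda}\Big(1-\frac{z^2}{24}\Big).$$
This coordinate is Gaussian, so the payoff given by its absolute value has bias at least $cz^2-\epsilon$. Hence $h_L\le C\sqrt\epsilon$, and (6) follows. $\square$

### Proof of Theorem 5

*Step 1: averaging.* Put $B_j=\sigma_jk_j^\top$ and $\partial_j=\langle B_jv,\nabla_v\rangle$. The vectors in Section 4 satisfy $|k_j|=1$, $\sigma_j\perp k_j$ and
$$\sum_j|B_jv|^2=(d+2)|v|^2,\qquad\sum_j\langle v,B_jv\rangle^2=|v|^4 .$$
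For the second identity, use $\sum_{i<l}(v_i^2-v_l^2)^2=d\sum_iv_i^4-|v|^4$. Since $B_j^2=0$,

$$\sum_j\partial_j^2|v|^{-q}=q(q-d)|v|^{-q}. \tag{22}$$

Write $\chi=e^{-|x|^2/\varrho^2}$, $y=Kx$, $\theta_j=j\langle k_j,y\rangle$ and $b=\sum_j\sigma_j\sin\theta_j$. On functions of $(x,y,v)$, the generator of $(X_t,J_tv)$ is
$$\mathcal L=\tfrac12K^2\Delta_y+K\mathcal L_1+\mathcal L_0,$$
where
$$\mathcal L_1=\nabla_x\cdot\nabla_y+\langle\chi b-\mu x,\nabla_y\rangle+\chi\sum_jj\cos\theta_j\,\partial_j,$$
$$\mathcal L_0=\tfrac12\Delta_x+\langle\chi b-\mu x,\nabla_x\rangle+\big\langle\langle\nabla\chi,v\rangle b-\mu v,\nabla_v\big\rangle .$$

Let $f=\phi(x)|v|^{-q}$ with $\phi$ a polynomial. The function $f_1=2\chi\sum_jj^{-1}\cos\theta_j\,\partial_jf$ solves $\frac12\Delta_yf_1=-\mathcal L_1f$.

The expression $\mathcal L_1f_1+\mathcal L_0f$ is a trigonometric polynomial in $y$. The frequencies $jk_j$ have distinct lengths, so only products with equal indices contribute to its constant term. Using $\sigma_j\perp k_j$ and (22), that term is
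$$\overline{\mathcal L}f=|v|^{-q}\big(\mathcal H\phi+c_q(x)\phi\big),$$
where
$$\mathcal H=\tfrac12\Delta-\mu\langle x,\nabla\rangle,\qquad c_q=q\big(\mu-\chi^2(d-q)\big).$$

Choose $f_2$ so that $\frac12\Delta_yf_2$ cancels the nonconstant terms. The coefficients of $f_1$ and $f_2$ are Schwartz in $x$ and homogeneous of degree $-q$ in $v$. Thus $f_K=f+K^{-1}f_1+K^{-2}f_2$ satisfies

$$|f_K-f|+|\mathcal Lf_K-\overline{\mathcal L}f|\le CK^{-1}|v|^{-q}, \tag{23}$$

with $C$ independent of $x$ and $K$. Put $\bar q=(q_1+q_2)/2$. For $q<d$ we have $c_q\le q\mu$, and $c_q\to q(q-\bar q)$ locally uniformly as $\varrho\to\infty$.

*Step 2: repulsion.* Take $q=q_1$ and $c=q(\bar q-q)/4$. Choose an integer $p$ with $p\mu\ge2q\mu+6c$. For small $\vartheta>0$, the function $\phi=1+\vartheta|x|^{2p}$ satisfies
$$\mathcal H\phi\le c-p\mu(\phi-1).$$
Hence $\mathcal H\phi+c_q\phi\le-2c\phi$ where $\phi\ge2$. The same inequality holds on the compact set $\{\phi\le2\}$ once $\varrho$ is so large that $c_q\le-3c$ there.

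For large $K$, (23) gives $\mathcal Lf_K\le-cf_K$ and $f/2\le f_K\le2f$. Itô's formula proves $(\mathrm R_{q_1})$.

*Step 3: encounters.* Take $q=q_2$ and $\phi=1-|x|^2/R^2$. For a large $R\ge2$ and $|x|\le R$,
$$\mathcal H\phi+q(q-\bar q)\phi\ge\min\big(2\mu,q(q-\bar q)\big)-d/R^2>0 .$$
Positivity persists on a closed ball of some radius $R'>R$.

For large $\varrho$ and then large $K$, (23) gives $\mathcal Lf_K\ge c'f_K$ and $f_K\le2|v|^{-q}$ on that ball, with $c'>0$. It also gives $f_K\le0$ on the boundary, and $f_K\ge\frac12|v|^{-q}$ for $|x|\le1$. Stopping at the boundary yields
$$\mathbb E\big[\mathbf 1_{|X_t^x|\le R'}|J_t^xv|^{-q}\big]\ge\tfrac14e^{c't}\qquad(|x|\le1,\ |v|=1).$$
One further unit of time and (F3) prove $(\mathrm E_{q_2})$.

*Step 4: nondegeneracy.* The matrix function
$$N(x)=Da(x)+\mu I=\chi\sum_j\big(jK\cos\theta_j\,B_j-2\varrho^{-2}\sin\theta_j\,\sigma_jx^\top\big)$$
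is analytic and vanishes at infinity. The functions $\cos\theta_j$ and $x_i\sin\theta_j$ are linearly independent, and the $\sigma_j$ span $\mathbb R^d$. The values of $N$ therefore span all $d\times d$ matrices. By analyticity, so do its derivatives of positive order at any one point.

Iterated brackets with the noise fields now verify the parabolic Hörmander condition for $\Theta$. Its transition density is jointly smooth [13], and Scheffé's lemma gives continuity in total variation.

Since $\int N\,dx=0$ and the values of $N$ span all matrices, their convex hull contains a neighbourhood of $0$. In particular, it contains all small skew-symmetric matrices. A path switching rapidly between suitable points can thus rotate any direction arbitrarily close to any other within a fixed time, while ending at a prescribed position.

By (F3), $\Theta$ is irreducible at that time. A strong Feller irreducible process has mutually equivalent transition probabilities at a later time [6, Proposition 4.1.1]. Assumption 2 follows, and Theorem 1 gives $q_1\le q_*\le q_2$. $\square$
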